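# Epitome-based MRF segmentation by level sets: factor 4/3 under a capacity margin, and a guarantee for *every* instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary Markov Random Field (MRF) segmentation with nonnegative costs and a squared penalty, of weight $\lambda$, for deviating from a prescribed foreground histogram. Motwani et al. state a factor 4 approximation for this model. When the capacities in their graph are nonnegative, known half-integrality methods give factor 2. We prove factor **4/3** when every linear foreground coefficient of the objective is at least $\lambda$, and factor $(2+2\mu)/(1+2\mu)$ when each is at least $\mu\lambda$, for $0\le\mu\le1$. The factor 4 statement is false without some such condition. For arbitrary instances, our algorithm returns energy at most $\frac19(2\sqrt{3E^*+C}+\sqrt C)^2$, where $E^*$ is the optimal energy and $C$ is the histogram penalty of the empty foreground. For fixed $\varepsilon,\mu>0$, these bounds are attained within a factor $1+\varepsilon$ by $O(\log n)$ minimum cuts on the image lattice. Improving any of them by a constant would give a randomized constant-factor approximation for Min-UnCut. Given the recently announced hardness of that problem, they are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

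## 1 Introduction

Local appearance is often not enough to tell one anatomical structure from its neighbors. Motwani, Adluru, Hinrichs, Alexander and Singh [1] deal with this in Diffusion Tensor images by summarizing the target structure as an *epitome*, a histogram over feature codewords. They add to an MRF energy the squared distance between the epitome and the histogram of the foreground. The new term couples distant voxels and is not submodular, so a graph cut no longer finds the optimum. The question is then how close to the optimum an efficient algorithm can get.

The method of [1] computes a half-integral solution by maximum flow. Its main theorem states that rounding all halves up is a factor 4 approximation. This statement needs qualification. The objective can be negative, and even when it is positive, rounding up can lose an unbounded factor (§2.2). If the capacities in the flow network are nonnegative, rounding *down* gives factor 2 by a standard argument [6]. That is the best earlier guarantee we know of, and a comparison with the half-integral lower bound cannot improve it. We therefore use a convex relaxation, and round it by choosing its best level set.

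The **main contributions** are as follows. **(i)** We obtain a ratio below 2 whenever the foreground capacities have a positive margin, and ratio 4/3 once the margin reaches 1. The same algorithm has a guarantee with an additive term on every instance (Theorem 1). **(ii)** For fixed accuracy, logarithmically many sparse graph cuts suffice, both for the general bound and for any fixed positive margin (Theorem 2). **(iii)** Unless Min-UnCut has a randomized constant-factor approximation, the bounds are tight for *all* polynomial-time algorithms, at every nonnegative rational margin and every positive bound on $E^*/C$ (Theorem 3).

## 2 Preliminaries

We first fix the model and then review what earlier techniques give for it. Throughout, $z_+=\max\{z,0\}$, input numbers are rational, and $n\ge2$.

### 2.1 MRF energies and epitomes

Let $\mathcal N$ be the set of adjacent pairs $i\sim j$ among $n$ voxels. An *MRF energy* is a function

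$$
M(x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j w_{j0}(1-x_j)+\sum_j w_{j1}x_j,\qquad c_{ij},w_{j0},w_{j1}\ge0. \tag{1}
$$

Here $x_j=1$ means foreground. One minimum cut, in a graph with $n+2$ nodes and $O(n+|\mathcal N|)$ arcs, minimizes $M$ over binary $x$. Our algorithms allow any adjacency graph.

The codewords partition the voxels into nonempty bins $B_1,\dots,B_\beta$. Write $s_b(x)=\sum_{j\in B_b}x_j$. Given an epitome $h_1,\dots,h_\beta\ge0$ and a weight $\lambda>0$, put

$$
E(x)=M(x)+\lambda\sum_b(s_b(x)-h_b)^2,\qquad C=\lambda\sum_bh_b^2,\qquad F(x)=E(x)-C. \tag{2}
$$

The functions $E$ and $F$ are the objectives of Problems (5) and (6) in [1], and the factor 4 statement concerns $F$. Their minima over $\{0,1\}^n$ are denoted $E^*$ and $F^*$.

For $x\in[0,1]^n$ and $\theta\ge0$, the *level set* $x^\theta$ is the indicator vector of $\{j:x_j>\theta\}$. Formula (1) is convex and nonnegative on $[0,1]^n$, and term-by-term integration gives

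$$
M(x)=\int_0^1M(x^\theta)\,d\theta,\qquad s_b(x)=\int_0^1s_b(x^\theta)\,d\theta. \tag{3}
$$

### 2.2 From half-integrality toward convex relaxation

Histogram penalties were used for cosegmentation in [2]. The squared penalty and its half-integral relaxation were studied in [3], while [4] gains tractability by changing the penalty into a reward. For binary $x$, expanding the square gives

$$
F(x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_jw_{j0}(1-x_j)+\sum_ju_jx_j+2\lambda\sum_b\sum_{\substack{i<j\\ i,j\in B_b}}x_ix_j, \tag{4}
$$

where $u_j=w_{j1}+\lambda-2\lambda h_b$ for $j\in B_b$. The numbers $u_j/2$ are terminal capacities in the graph of [1]. We say that an instance has **margin $\mu$** if $u_j\ge\mu\lambda$ for all $j$. Margin 0 means that these capacities are nonnegative. Margin 1 means that $w_{j1}\ge2\lambda h_b$ for every $b$ and $j\in B_b$.

The roof-duality construction [5] used in [1] minimizes (4) over $[0,1]^n$, with each $x_ix_j$ replaced by $(x_i+x_j-1)_+$. It returns a half-integral minimizer. At margin 0 all terms are nonnegative, and rounding the halves down at most doubles each one. This factor 2 is an instance of Hochbaum's framework [6].

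Two examples show the limits of this approach. First, an isolated voxel with zero unary costs and its own bin with $h_b=1$ contributes $-\lambda$ to $F^*$. On an instance made of such voxels, no labeling satisfies $F(x)\le4F^*$.

Second, let $n\ge4$ be a square. Take one bin, $c=0$, $h_1=0$, $\lambda=1$, $w_{j1}=0$ and $w_{j0}=\sqrt n$. This instance has margin 1, and $n^{3/2}-n/4\le F^*\le n^{3/2}$. With $m=\sum_jx_j$, the relaxed objective is at least

$$
n^{3/2}-(\sqrt n-1)m+2(n-1)(m-n/2)_+ .
$$

This expression is minimized only at $m=n/2$. Equality there forces $x_i+x_j=1$ for all pairs, so the unique relaxed optimum is the all-half vector, of value $(n^{3/2}+n)/2$. Rounding up costs $n^2\ge\sqrt n\,F^*$. Hence Theorem 1 of [1] fails as printed, even with positive capacities. (Its proof is deferred to a longer version, which we have not seen.) The example also shows that the integrality gap of this relaxation tends to 2 at margin 1.

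Other work handles global terms by Lagrangian decomposition with graph cuts [7, 8]; we know of no approximation ratio for (2) from those methods. Convex relaxations of power-law costs are analyzed for other problems in [9]. Ene, Vondrák and Wu [10] show that, under the Unique Games Conjecture, gaps of the basic linear program become hardness results for constraint problems that include the cut predicate. That general result does not evaluate the gap for (2).

## 3 Optimization Model

We keep each bin count intact and replace its square by the piecewise linear interpolant

$$
\operatorname{sq}(z)=\max_{k\in\mathbb Z_{\ge0}}\{(2k+1)z-k(k+1)\},\qquad z\ge0.
$$

The $k$th expression equals $z^2-(z-k)(z-k-1)$. Hence $\operatorname{sq}(z)=z^2$ at integers. Taking $k=0$ and $k=\lfloor z\rfloor$ gives

$$
\operatorname{sq}(z)\ge\max\{z,z^2\}. \tag{5}
$$

Our relaxation is

$$
\min_{x\in[0,1]^n}\ \bar F(x),\qquad \bar F(x)=M(x)+\lambda\sum_b\big(\operatorname{sq}(s_b(x))-2h_bs_b(x)\big). \tag{6}
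$$

It agrees with $F$ on binary vectors, so its value is at most $F^*$. Only $k\le|B_b|$ matters in bin $b$. Thus (6) is a linear program with $O(n+|\mathcal N|)$ variables and constraints.

## 4 Reparameterization and Graph Cuts

General linear programming is unattractive for large volumes. After rewriting the objective, we describe a substitute for (6) that uses only graph cuts.

**Reparameterization.** Suppose the instance has margin $\mu\in[0,1]$. Let $M_\mu$ be (1) with $w_{j1}$ replaced by $u_j-\mu\lambda\ge0$, and define

$$
\phi_\mu(z)=\max\{\mu z,\ z(z-1+\mu)\}=\mu z+(z-1)_+^2+(z-1)_+ .
$$

At nonnegative integers, $\phi_\mu(z)=z(z-1+\mu)$. By (5), $\operatorname{sq}(z)-(1-\mu)z\ge\phi_\mu(z)$. Therefore

$$
\bar F(x)\ge M_\mu(x)+\lambda\sum_b\phi_\mu(s_b(x)), \tag{7}
$$

and both sides equal $F(x)$ when $x$ is binary.

**The iteration.** Let $A$ be an MRF energy. Let $\psi_b:[0,\infty)\to[0,\infty)$ be convex, nondecreasing and differentiable. Assume that, for an integer $\Lambda\ge1$ and numbers $g_b\ge0$,

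$$
\psi_b(z')\le\psi_b(z)+\psi_b'(z)(z'-z)+\Lambda(\psi_b(z)+g_b)(z'/z-1)^2\qquad(z,z'>0). \tag{8}
$$

Choose $\delta$ with $1/\delta\ge20$ an integer, and set

$$
\eta=\delta^3/\Lambda,\qquad T=\eta^{-1}\big(1/\delta+\lceil2\ln n\rceil\big),\qquad z_b^1=1/n.
$$

For $t=1,\dots,T$, compute

$$
\begin{aligned}
y^t&\in\arg\min_{y\in\{0,1\}^n}\ A(y)+\lambda\sum_b\psi_b'(z_b^t)s_b(y),\\
r_b^t&=\min\{s_b(y^t),\ z_b^t/\delta\},\qquad z_b^{t+1}=(1-\eta)z_b^t+\eta r_b^t .
\end{aligned} \tag{9}
$$

The output is $x=\frac1T\sum_ty^t$. Each round is one minimum cut, and only terminal capacities change between rounds. The graph needs no arcs between members of a bin, whereas the graph in [1] has arcs for every such pair.

This is a Frank–Wolfe iteration [11] in which unusually large counts are clipped. Clipping may discard much of a bin's total mass. However, it is rare, so it discards little from any *single voxel*, and a small shift of the rounding threshold absorbs the loss.

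**Lemma 1** *Let $x'_j=(x_j-4\delta)_+$. For every binary $y$,*

$$
A(x)+(1-\delta)\lambda\sum_b\psi_b(s_b(x'))\le A(y)+\lambda\sum_b\psi_b(s_b(y))+\delta\lambda\sum_b\big(g_b+\psi_b(1/n)\big).
$$

*Proof.* Let $\ell_b^t$ be the tangent to $\psi_b$ at $z_b^t$. The choice of $y^t$ and the inequality $\ell_b^t\le\psi_b$ give

$$
A(y^t)+\lambda\sum_b\ell_b^t(s_b(y^t))\le A(y)+\lambda\sum_b\psi_b(s_b(y)).
$$

We have $0<z_b^t\le n$ and $|z_b^{t+1}/z_b^t-1|\le\eta/\delta$. Since $\ell_b^t$ is nondecreasing and $\Lambda\eta/\delta^2=\delta$, inequality (8) yields

$$
\ell_b^t(s_b(y^t))\ge\ell_b^t(r_b^t)\ge(1-\delta)\psi_b(z_b^t)-\delta g_b+\frac{\psi_b(z_b^{t+1})-\psi_b(z_b^t)}{\eta}.
$$

Average over $t$. The last term telescopes to at least $-\psi_b(1/n)/(\eta T)\ge-\delta\psi_b(1/n)$. By convexity of $A$ and $\psi_b$, the lemma holds with $\bar z_b=\frac1T\sum_tz_b^t$ in place of $s_b(x')$. It remains to show that $s_b(x')\le\bar z_b$.

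Fix $b$. Call round $t$ *clipped* if $r_b^t<s_b(y^t)$, and let $\nu$ be the number of clipped rounds. Every round multiplies $z_b$ by at least $1-\eta$. A clipped round multiplies it by $1-\eta+\eta/\delta\ge(1-\eta)(1+\eta/\delta)$. Thus $(1-\eta)^T(1+\eta/\delta)^\nu\le n^2$. Taking logarithms and using $\eta/\delta\le1/400$,

$$
0.9\,\nu\eta/\delta\le2\ln n+1.1\,\eta T\le2.1\,\eta T,
$$

so $\nu\le3\delta T$.

Put $\omega_t=0$ in clipped rounds and $\omega_t=1-(1-\eta)^{T-t}$ in all others. Then $\sum_t(1-\omega_t)\le\nu+1/\eta\le4\delta T$. Unrolling the recurrence for $z_b$ gives

$$
\bar z_b\ge\frac1T\sum_t\big(1-(1-\eta)^{T-t}\big)r_b^t\ge\sum_{j\in B_b}\frac1T\sum_t\omega_ty_j^t\ge\sum_{j\in B_b}(x_j-4\delta)_+ .\qquad\square
$$

## 5 Rounding and Approximation Analysis

Given $x\in[0,1]^n$, we return the level set $x^\theta$, $0\le\theta\le1$, of least energy. There are at most $n+1$ candidates, including the empty foreground. One sort and one sweep evaluate all of them. Define

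$$
\Gamma(e,C)=\frac{\big(2\sqrt{3e+C}+\sqrt C\big)^2}{9},\qquad \rho(\mu)=\max\Big\{\frac43,\ \frac{2+2\mu}{1+2\mu}\Big\}.
$$

**Theorem 1** *Let $\hat x$ be the best level set of an optimal solution of (6). It is computable in deterministic polynomial time and has the following properties.*

*(a) On every instance, $E(\hat x)\le\Gamma(E^*,C)\le2E^*+C$.*

*(b) If the instance has margin $\mu\ge0$, then $F(\hat x)\le\rho(\mu)F^*$. In particular, the factor is $4/3$ at margin 1.*

The proof averages over thresholds in an interval $[a,1]$. Threshold rounding and the restriction to a subinterval are established tools [12, 13, 10]. The constant 4/3 comes from $m(k-m)\le k^2/4$, as it does for selfish routing with affine latencies [14]. What we need in addition is a sharp estimate for a single bin.

**Lemma 2** *Fix $x\in[0,1]^n$ and a bin $b$. Write $m=s_b(x)$ and $s(\theta)=s_b(x^\theta)$.*

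*(i) For $h\ge0$ and $\frac14<a\le\frac12$,*

$$
\int_a^1(s(\theta)-h)^2\,d\theta\le(m-h)_+^2+\frac{a}{4a-1}h^2 .
$$

*(ii) For $0\le\mu\le1$ and $a=\frac1{2+2\mu}$, we have $\int_a^1\phi_\mu(s(\theta))\,d\theta\le\phi_\mu(m)$.*

*Proof.* Let $k=s(a)$ and $I=\int_a^1s(\theta)\,d\theta$. The function $s$ is nonincreasing. So $s\le k$ on $[a,1]$, and (3) gives $ak+I\le m$.

(i) The integral is at most $(k-2h)I+(1-a)h^2$. Since $\frac a{4a-1}=1-a+\frac{(1-2a)^2}{4a-1}$, it suffices to prove

$$
(k-2h)I\le(m-h)_+^2+\frac{(1-2a)^2}{4a-1}h^2 .
$$

This is clear if $k\le2h$. Otherwise, the arithmetic–geometric mean inequality gives

$$
(k-2h)I\le\frac{\big(a(k-2h)+I\big)^2}{4a}\le\frac{\big((m-h)_++(1-2a)h\big)^2}{4a}.
$$

Now apply the Cauchy–Schwarz inequality in the form $(p+q)^2\le4a\big(p^2+\frac{q^2}{4a-1}\big)$.

(ii) The values of $s$ are integers, so the integral is at most $(k-1+\mu)I$. For $k\le1$ this is at most $\mu m\le\phi_\mu(m)$. For $k\ge2$,

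$$
\begin{aligned}
(k-1+\mu)I&\le m(m-1+\mu)+m(k-m)-ak(k-1+\mu)\\
&\le\phi_\mu(m)+\frac{k^2}4-ak(k-1+\mu)\\
&=\phi_\mu(m)-\frac{k(k-2)(1-\mu)}{4(1+\mu)}\le\phi_\mu(m).\qquad\square
\end{aligned}
$$

*Proof of Theorem 1.* Let $x$ solve (6).

(a) By (5), $M(x)+\lambda\sum_b(s_b(x)-h_b)^2\le\bar F(x)+C\le E^*$. For $\frac14<a\le\frac12$, set $Z_a=E^*+\frac a{4a-1}C$. Nonnegativity of $M$, identity (3) and Lemma 2(i) give

$$
(1-a)E(\hat x)\le\int_a^1E(x^\theta)\,d\theta\le Z_a .
$$

By partial fractions,

$$
\frac{Z_a}{1-a}=\frac13\left(\frac{4(3E^*+C)}{4-4a}+\frac C{4a-1}\right).
$$

The two denominators sum to 3, so by Cauchy–Schwarz this is at least $\Gamma(E^*,C)$. If $C>0$, equality holds at

$$
4a-1=\frac{3\sqrt C}{2\sqrt{3E^*+C}+\sqrt C}\in(0,1].
$$

If $C=0$, it holds in the limit $a\downarrow\frac14$. Hence

$$
\inf_{1/4<a\le1/2}\frac{Z_a}{1-a}=\Gamma(E^*,C). \tag{10}
$$

The choice $a=\frac12$ shows that $\Gamma(E^*,C)\le2E^*+C$.

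(b) A margin above 1 implies margin 1, so assume $\mu\le1$ and take $a=1/(2+2\mu)$. By (3), Lemma 2(ii) and (7),

$$
(1-a)F(\hat x)\le\int_a^1F(x^\theta)\,d\theta\le M_\mu(x)+\lambda\sum_b\phi_\mu(s_b(x))\le F^* .
$$

Finally, $1/(1-a)=\rho(\mu)$. $\square$

The same rounding applies to the output of the graph cut iteration.

**Theorem 2** *Let $0<\varepsilon\le1$. The following can be computed by minimum cuts in graphs with $n+2$ nodes and $O(n+|\mathcal N|)$ arcs.*

*(a) On every instance, a labeling with $E(\hat x)\le(1+\varepsilon)\Gamma(E^*,C)$, using $O(\varepsilon^{-4}\log n)$ cuts.*

*(b) At rational margin $\mu\in(0,1]$, a labeling with $F(\hat x)\le(1+\varepsilon)\rho(\mu)F^*$, using $O(\mu^{-2}\varepsilon^{-5}\log n)$ cuts.*

*Proof.* Run (9) with $\delta=1/\lceil30/\varepsilon\rceil$ and the data specified below. Let $\hat x$ be the best level set of its output $x$. The empty foreground is a candidate, so we may assume that an optimal labeling $y$ is nonzero. We use two facts: $(x')^\theta=x^{\theta+4\delta}$ for $\theta\ge0$, and $1-a-4\delta\ge(1-a)(1-8\delta)$ for $a\le\frac12$.

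(a) Take $A=M$ and $\psi_b(z)=(z-h_b)_+^2$. The derivative of $\psi_b$ is 2-Lipschitz, and $z^2\le2(\psi_b(z)+h_b^2)$. Thus (8) holds with $\Lambda=2$ and $g_b=h_b^2$. Also $\sum_b\psi_b(1/n)\le1$.

Since $y\ne0$ and $(s-h)^2+h^2\ge s^2/2$, we have $\lambda\le2(E^*+C)$. For $\frac14<a\le\frac12$ we have $Z_a\ge E^*+C/2$, and therefore $C+\lambda\le6Z_a$. Apply Lemma 2(i) to $x'$, and then Lemma 1:

$$
\int_{a+4\delta}^1E(x^\theta)\,d\theta\le M(x)+\lambda\sum_b\psi_b(s_b(x'))+\frac{aC}{4a-1}\le\frac{1+6\delta}{1-\delta}Z_a .
$$

Divide by the length of the interval and use (10). The extra factor is at most $\frac{1+6\delta}{(1-\delta)(1-8\delta)}\le1+\varepsilon$.

(b) Take $A=M_\mu$, and in every bin use

$$
\psi(z)=\mu z+(z-1)_+^2+\int_0^z\min\Big\{1,\frac{(v-1)_+}{\delta\mu}\Big\}\,dv .
$$

This equals $\phi_\mu$ on $[0,1]$. For $z\ge1$ we have $0\le\phi_\mu(z)-\psi(z)\le\delta\mu/2$ and $\phi_\mu(z)\ge\mu$. Hence $(1-\delta)\phi_\mu\le\psi\le\phi_\mu$. The derivative of $\psi$ is $2/(\delta\mu)$-Lipschitz, and $\mu z^2\le\phi_\mu(z)\le2\psi(z)$. So (8) holds with $\Lambda=\lceil2/(\delta\mu^2)\rceil$ and $g_b=0$.

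Since $y\neq0$, formula (4) gives $\lambda\sum_b\psi(1/n)\le\lambda\mu\le F^*$. For $a=1/(2+2\mu)$, Lemmas 2(ii) and 1 give

$$
\int_{a+4\delta}^1F(x^\theta)\,d\theta\le M_\mu(x)+\lambda\sum_b\phi_\mu(s_b(x'))\le\frac{1+\delta}{(1-\delta)^2}F^* .
$$

The extra factor is at most $\frac{1+\delta}{(1-\delta)^2(1-8\delta)}\le1+\varepsilon$. In both parts the number of cuts is $T$. $\square$

For fixed $\varepsilon$ and $\mu$, the numbers $z_b^t$ have common denominator $n\eta^{-T}=n^{O(1)}$. If the input data are polynomially bounded integers, so are all the capacities after scaling. The randomized almost-linear maximum flow algorithm for such capacities [15] then gives total time $(n+|\mathcal N|)^{1+o(1)}$.

## 6 Hardness Results

**Overview.** Min-UnCut asks for a two-coloring of a simple graph $G$ with the fewest monochromatic edges. Call this minimum $\operatorname{opt}(G)$. A recent preprint [16] proves that approximating it within any fixed factor is NP-hard, even on unweighted graphs. This was previously known under the Unique Games Conjecture [17]. The following reduction does not depend on either result.

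**Theorem 3** *Suppose that a polynomial-time algorithm has one of the following guarantees on 3-D lattice instances with integer epitomes.*

*(a) For some fixed $r,\varepsilon>0$, it returns $E(\hat x)\le(\Gamma(r,1)-\varepsilon)C$ whenever $C>0$ and $E^*\le rC$.*

*(b) For some fixed rational $\mu\ge0$ and fixed $0<\varepsilon<1$, it returns $F(\hat x)\le(\rho(\mu)-\varepsilon)F^*$ whenever the instance has margin $\mu$.*

*Then Min-UnCut has a randomized polynomial-time constant-factor approximation.*

The function $\Gamma$ is monotone and homogeneous, so Theorem 1 attains both guarantees with $\varepsilon=0$. To prove Theorem 3, we show that a better segmentation algorithm colors a constant fraction of a graph cheaply, and that such partial colorings can be completed.

**Partial colorings.** Let $U$ be the vertex set of $G$. The *double cover* of $G$ has nodes $v^+,v^-$ for each $v\in U$, and edges $u^+v^-$ and $u^-v^+$ for each edge $uv$. For a binary labeling $y$ of the double cover, let $\operatorname{cut}(y)$ count the edges whose ends have different labels, and let

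$$
S(y)=\{v:y(v^+)\ne y(v^-)\}.
$$

An optimal coloring $\chi$ of $G$ gives the labeling $y(v^+)=\chi(v)$, $y(v^-)=1-\chi(v)$. It has $S(y)=U$ and $\operatorname{cut}(y)=2\operatorname{opt}(G)$.

Conversely, given any $y$, color each $v\in S(y)$ by $y(v^+)$. An edge of $G$ that leaves $S(y)$, or is monochromatic inside $S(y)$, has at least one cut copy in the double cover. So there are at most $\operatorname{cut}(y)$ such edges.

The next lemma combines recursion on partial colorings, as in Trevisan [18], with multiplicative weights [19].

**Lemma 3** *Let $K>0$ and $0<\Delta<1$ be constants. Suppose a polynomial-time procedure takes $G$, positive integer vertex weights $q_v$ in unary, and an integer $k\ge\max\{1,\operatorname{opt}(G)\}$, and returns $y$ with*

$$
\operatorname{cut}(y)\le Kk,\qquad q(S(y))\ge\Delta\,q(U).
$$

*Then a randomized polynomial-time algorithm colors $G$ with at most $(4K/\Delta)\operatorname{opt}(G)$ monochromatic edges in expectation.*

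*Proof.* If $G$ is bipartite, color it properly. Otherwise, for given weights, run the procedure within its time bound for every $k$ from 1 to the number of edges. Among the outputs with $q(S(y))\ge\Delta q(U)$, keep one with the smallest cut. That cut is at most $K\operatorname{opt}(G)$.

Do this $P=\lceil4\ln|U|/\Delta\rceil$ times. Start with all weights equal to $2^P=|U|^{O(1)}$, and after each repetition halve the weights on $S(y)$. Each repetition multiplies the total weight by at most $1-\Delta/2$. If $v$ lies in $n_v$ of the $P$ sets, then

$$
2^{-n_v}\le|U|e^{-\Delta P/2}\le e^{-\Delta P/4},
$$

so $n_v\ge\Delta P/4$.

Choose one of the $P$ labelings uniformly, color its nonempty set $S$, and recurse on $G-S$. At most $K\operatorname{opt}(G)$ edges meeting $S$ end up monochromatic. Each monochromatic edge of a fixed optimal coloring meets $S$ with probability at least $\Delta/4$. Hence $\mathbb E\operatorname{opt}(G-S)\le(1-\Delta/4)\operatorname{opt}(G)$. The bound follows by induction on $|U|$, because $K+(4K/\Delta)(1-\Delta/4)=4K/\Delta$. $\square$

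**Proof of Theorem 3.** We construct the procedure required by Lemma 3. In case (a), let $J=E$ and put $\mu=0$. In case (b), let $J=F$.

*The bin gadget.* An *active bin* has $2L$ voxels with the following data. The constants $L$ and $\tau\in(0,1)$ are chosen below.

| Case | $L$ | $h_b$ | $w_{j0}$ | $w_{j1}$ | $V$ |
|---|---|---|---|---|---|
| (a) | denominator of $\tau$ | $\tau L$ | $2(1-\tau)L\lambda$ | $0$ | $(2-\tau)^2$ |
| (b), $\mu\le1$ | $1$ | $1$ | $(1+\mu)\lambda$ | $(1+\mu)\lambda$ | $2+2\mu$ |
| (b), $\mu>1$ | large | $0$ | $(2L+\mu)\lambda$ | $\mu\lambda$ | $4+2\mu/L$ |

The last two rows have margin $\mu$. If $\sigma L$ voxels of the bin are foreground, then in every row its unary and histogram terms contribute exactly

$$
\lambda L^2\,(V+\sigma^2-2\sigma) \tag{11}
$$

to $J$. This is positive, since $V>1$.

*Constants.* In case (a), direct substitution gives

$$
\Gamma\big((2-\tau)^2-1,\ \tau^2\big)=(2-\tau)^2\qquad(0<\tau<1).
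$$

The ratio $((2-\tau)^2-1)/\tau^2$ decreases continuously from $\infty$ to $0$ on $(0,1)$. Let $\tau_0$ be the point where it equals $r$, so that $\Gamma(r,1)=(2-\tau_0)^2/\tau_0^2$. Choose a rational $\tau$ slightly above $\tau_0$. Then $V-1<r\tau^2$ and $(\Gamma(r,1)-\varepsilon)\tau^2<V$. Fix a rational $\gamma>0$ with $V-1+2\gamma\le r\tau^2$.

In case (b), $V/(V-1)$ equals $\rho(\mu)$ in the second row, and tends to $4/3$ as $L$ grows in the third. So we can fix $L$ and a rational $\gamma>0$ with $(\rho(\mu)-\varepsilon)(V-1+2\gamma)<V$.

In either case there is a constant $\Delta\in(0,1)$ such that the assumed algorithm satisfies

$$
\min J\le V-1+2\gamma\quad\Longrightarrow\quad J(\hat x)\le V-\Delta, \tag{12}
$$

provided that $C=\tau^2$ in case (a), or that the margin is $\mu$ in case (b).

*The image.* Given $G,q,k$, we may assume that $G$ has an edge. Number the nodes of its double cover $1,\dots,N$ and the edges $1,\dots,D$. Put

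$$
Q=q(U),\qquad R=\lceil2ND(1+\mu)/\gamma\rceil,\qquad\lambda=\frac1{RQL^2}.
$$

The image is the box $\{1,\dots,D+RLQ\}\times\{1,\dots,N\}\times\{0,1\}$. Each node $i\in\{v^+,v^-\}$ owns a *region*, consisting of

- the row $\{(t,i,0):1\le t\le D+RLq_v\}$, and
- for each edge $e=\{i,i'\}$ with $i<i'$, the wire $\{(e,t,1):i\le t\le i'\}$.

The regions are disjoint, and each is connected under 6-neighbor adjacency. Adjacent voxels in the same region get smoothness weight $V$. For each edge $e$ as above, the pair $(e,i',1),(e,i',0)$ gets weight $\gamma/(2k)$. All other pairs get weight zero, so larger neighborhood systems are covered too.

For each $v$, divide the last $RLq_v$ voxels in the rows of $v^+$ and $v^-$ among $Rq_v$ active bins, each taking $L$ voxels from each row. Every other voxel forms its own bin, with $h_b=0$, $w_{j0}=0$ and $w_{j1}=\mu\lambda$. The instance has polynomial size and an integer epitome. It has $C=\tau^2$ in case (a), and margin $\mu$ in case (b).

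*Decoding.* Consider a segmentation that is constant on each region. It defines a labeling $y$ of the double cover. The active bins of $v$ have $\sigma=1$ if $v\in S(y)$, and $\sigma\in\{0,2\}$ otherwise. By (11),

$$
J=V-\frac{q(S(y))}{Q}+\frac{\gamma}{2k}\operatorname{cut}(y)+\xi, \tag{13}
$$

where $\xi\ge0$ is the cost of the singleton bins. At most $2ND$ of these lie inside regions. So if all voxels outside the regions are background, then $\xi\le2ND(1+\mu)\lambda\le\gamma$.

Since $k\ge\operatorname{opt}(G)$, an optimal coloring of $G$ gives $\min J\le V-1+2\gamma$. By (12), the algorithm returns $J(\hat x)\le V-\Delta$. A segmentation that is nonconstant on some region costs at least $V$, so (13) applies to $\hat x$. It yields

$$
q(S(y))\ge\Delta Q,\qquad\operatorname{cut}(y)\le2k/\gamma .
$$

Lemma 3 with $K=2/\gamma$ completes the proof. $\square$

**Consequences.** Together with [16], Theorem 3 shows that both parts of Theorem 1 are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, no polynomial-time algorithm guarantees $E(\hat x)\le\alpha E^*+\kappa C$ with constants $\alpha\ge0$ and $\kappa<1$. Indeed, $\Gamma(r,1)\ge1$, while $\alpha r+\kappa<1$ for small $r$.

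In particular, $E$ has no constant-factor approximation on unrestricted instances. Neither does $F$, even on instances where it is nonnegative: adding $C$ to both unary costs of one voxel makes the new $F$ equal to the old $E$.

## 7 Discussion and Conclusions

Level sets of a convex relaxation give factor 4/3 for epitome-based segmentation at margin 1, and a factor below 2 at every positive margin. Without a margin, they give the bound $\Gamma(E^*,C)$. For fixed accuracy, a logarithmic number of lattice graph cuts is enough for the general bound and for any fixed positive margin. Subject to the hardness of Min-UnCut, these are the exact approximation thresholds of the model.

The results are worst-case statements, and we report no experiments. A strongly weighted epitome can violate the margin condition and make $C$ large, in which case the general bound is weak. Theorem 3 shows that doing better there requires further assumptions on the data. Its hard instances use many bins and highly nonuniform smoothness weights, so small codebooks and bounded weight ratios are not covered by the lower bound.
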